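# UNIVERSAL SOLVABILITY OF BILEVEL OPTIMAL CONTROL PROBLEMS WITH NON-CONVEX QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-convex quasi-variational inequality may have no solution. We ask when a leader who steers its parameter by a state-constrained control system can make it solvable, whatever its continuous operator is. We assume that the reachable set is compact and that the follower's sets are nonempty, uniformly bounded and equal to the closures of their strictly feasible points. It then suffices that every framed manifold of degree one over the reachable set, lying inside the convexified constraints, meets the original constraints. Suppose also that the convex hulls depend contractively on the follower's variable, and let $n$ and $d$ be the dimensions of the state and of that variable. If $n<d$ or $d\in\{1,2,4,8\}$, we prove that the condition is necessary and yields a max–min formula for the worst optimal value. For every other pair $(n,d)$ necessity fails, even for smooth star-shaped sets. In the same class of problems, the framing can be omitted exactly when $d\le2$ or $n\le\min\{3,d-1\}$.

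**Mathematics Subject Classification.** 49J15, 49J40, 90C26, 90C33, 55M20.

**Keywords.** Bilevel optimal control, non-convex quasi-variational inequalities, existence of optimal solutions, framed manifolds.

## 1. INTRODUCTION

In a bilevel optimal control problem, a control is usable only if the follower's problem has a solution at the resulting state. For a convex quasi-variational inequality (QVI) this causes no difficulty. By the theorem of Chan and Pang [5], a continuous constraint map with nonempty compact convex values in a fixed ball gives a solution for every continuous operator.

Without convexity this guarantee is lost. Let $K$ be compact and let $\xi\in\operatorname{conv}K\setminus K$. The variational inequality on $K$ with operator $y-\xi$ has no solution, since a solution would be the projection of $\xi$ onto $\operatorname{conv}K$. A leader, however, can move the set. We study when this freedom restores the guarantee.

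Benita, Dempe and Mehlitz [2] derived Pontryagin conditions for a leader with pure state constraints and a finite-dimensional follower. El Idrissi, Lafhim, Kalmoun and Ouakrim [9] treated a follower given by a non-convex QVI, using the value function approach of Dutta, Lafhim, Zemkoho and Zhou [8]. A trust-region method for a related finite-dimensional problem appears in [6]. The optimality conditions of [9] start from a given optimal process and leave its existence open.

Families of fixed point problems have been studied since Browder [4], who found a connected set of fixed points over an interval of parameters. Solan and Solan [17] extended this to compact connected parameter spaces. Schirmer [16] studied which sets are fixed point sets of one-parameter families. Dold [7] and Klein and Williams [14] developed stable homotopy invariants for several parameters.

The closest result that we know is due to Franek and Krčál [10, Theorem C]. They describe the framed zero sets of the perturbations of a map into $\mathbb R^d$ as a framed cobordism class, when the domain has dimension at most $2d-3$. Their setting is more general than ours, and their restriction would read $n\le d-3$ here. The special role of the codimensions $1,2,4,8$ in realizing submanifolds as zero sets is familiar from the theory of complete intersections; see [3].

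We consider the problem of [9],

$$
\left\{\begin{array}{ll}
\min\limits_{x,u,y}\ f(x_e,y)&\\
\dot x(t)=\phi(t,x(t),u(t)),\quad u(t)\in\mathcal U&\text{a.e. }t\in[T_b,T_e],\\
x(T_b)=x_b,\quad g(t,x(t))\le0&\forall t\in[T_b,T_e],\\
y\in S(x_e),&
\end{array}\right.\tag{GBOCP}
$$

where $x_e=x(T_e)\in\mathbb R^n$, $y\in\mathbb R^d$ and $n,d\ge1$. The set $S(x_e)$ consists of the points $y\in K(x_e,y)$ such that

$$
\langle F(x_e,y),y-z\rangle\le0\quad\forall z\in K(x_e,y):=\{z\in\mathbb R^d:G(x_e,y,z)\le0\}.
$$

The functions $f$ and $G$ are continuous. An *operator* is any continuous map $F:\mathbb R^n\times\mathbb R^d\to\mathbb R^d$. We call (GBOCP) *universally solvable* if it has a global optimal solution for every operator. To our knowledge this property has not been studied for non-convex followers.

Our goal is to characterize it without reference to $F$. We use *sheets*, which are $n$-dimensional manifolds inside the convexified constraints that cover the reachable set with degree one. A sheet is *framed* if its normal bundle is trivial. Under compactness and a Slater-type hypothesis, the problem is universally solvable whenever every framed sheet meets the original constraints at a reachable state.

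Our main result, Theorem 5.2, concerns the converse for followers whose convex hulls depend contractively on $y$. The converse holds for all such data if and only if

$$
n<d\quad\text{or}\quad d\in\{1,2,4,8\}.\tag{1}
$$

With arbitrary sheets in place of framed ones, it holds for all such data if and only if

$$
d\le2\quad\text{or}\quad n\le\min\{3,d-1\}.\tag{2}
$$

In these ranges we also compute the supremum over $F$ of the optimal value. The criterion involves no cobordism class, and (1) goes two dimensions beyond the range $n\le d-3$ for every $d$.

Section 2 collects the topological tools. Section 3 states the hypotheses and introduces sheets. Section 4 constructs an operator from a sheet. Section 5 proves the main theorem and ends with an example, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1. Basic tools

Norms are Euclidean, and $d_H$ is the Hausdorff distance. From now on $x$ denotes a point of $\mathbb R^n$, except in differential equations. We write $q=(x,y)$ and $\operatorname{pr}(q)=x$.

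The closed unit ball of $\mathbb R^d$ is $D$, and $\mathbb S^{d-1}=\partial D$. We regard $\mathbb S^d$ as $D/\partial D$, with base point $*$, and write $[y]$ for the class of $y\in D$. A map is *essential* if it is not homotopic to a constant.

Consider a proper smooth map from an oriented $n$-manifold to an open subset of $\mathbb R^n$. Its degree at a regular value is the signed number of preimages, and this extends to a locally constant function. For degree, transversality and tubular neighborhoods we refer to [13]. We also use the following two results.

**(T1)** (Borsuk; see [10, Section 4]) Let $B$ be closed in a compact metric space $Y$, and let $v$ map $Y$ continuously into a sphere or into $\mathbb R^d\setminus\{0\}$. Every homotopy of $v|_B$ extends to a homotopy of $v$.

**(T2)** (Tougeron; see [11, Chapter VII]) Between manifolds of equal dimension, the smooth maps with discrete fibers are dense in the Whitney $C^\infty$ topology.

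### 2.2. Results from homotopy theory

The following facts can be found in [12, 18].

**(T3)** For $d\in\{1,2,4,8\}$, identify $\mathbb R^d$ with the real, complex, quaternion or octonion algebra. The Hopf map $(a,b)\mapsto ab^{-1}$ is a fiber bundle $\mathbb S^{2d-1}\to\mathbb R^d\cup\{\infty\}$. Fiber bundles have the relative homotopy lifting property for CW pairs.

**(T4)** Let $(E,Z)$ be a finite CW pair and $(\mathcal F,\mathcal S)$ a pair of simply connected spaces. Suppose $H^k(E,Z;\pi_k(\mathcal F,\mathcal S))=0$ for all $k\ge2$. Then every map $(E,Z)\to(\mathcal F,\mathcal S)$ is homotopic relative to $Z$ to a map into $\mathcal S$.

**(T5)** (Freudenthal) For $d\ge3$, the suspension map from $\mathbb S^{d-1}$ to the loop space of $\mathbb S^d$ is $(2d-3)$-connected.

**(T6)** The Hopf map $\mathbb S^3\to\mathbb S^2$ and all its suspensions are essential.

**(T7)** The *Whitehead square* $\mathbb S^{2k-1}\to\mathbb S^k$ is the attaching map of the top cell of $\mathbb S^k\times\mathbb S^k$, followed by the folding map $\mathbb S^k\vee\mathbb S^k\to\mathbb S^k$. Its suspension is null-homotopic. By Adams' theorem [1], it is essential for every $k\ge1$ other than $1,3,7$.

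## 3. GEOMETRIC REFORMULATION OF (GBOCP)

Let $A$ be the set of final states of the processes that satisfy the dynamics, the initial condition, the control constraint and the state constraint. Put $C(q):=\operatorname{conv}K(q)$. We use three hypotheses.

- $(\mathcal H_1)$ *For the leader:* $A$ is nonempty and compact.
- $(\mathcal H_2)$ *For the follower:* there is an open set $\Omega\supset A$ such that the sets $K(q)$, $q\in\Omega\times\mathbb R^d$, are nonempty and uniformly bounded, and $K(q)$ is the closure of $\{z:G(q,z)<0\}$.
- $(\mathcal H_3)$ *For the dependence on $y$:* there is $L<1$ such that $d_H(C(x,y),C(x,y'))\le L|y-y'|$ for all $x\in A$ and $y,y'\in\mathbb R^d$.

Hypothesis $(\mathcal H_1)$ holds under Filippov's usual conditions if the leader has an admissible process. The closure property in $(\mathcal H_2)$ follows from the Mangasarian–Fromovitz constraint qualification (MFCQ) at all points of $K(q)$. Hypothesis $(\mathcal H_3)$ holds whenever $G$ does not depend on $y$.

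After rescaling $y$ and $z$, we assume in Sections 3 and 4 that $K(q)\subset\operatorname{int}D$. Define

$$
\begin{aligned}
O&:=\{q\in\Omega\times\mathbb R^d:y\in\operatorname{int}C(q)\},\\
X&:=\{q\in A\times\mathbb R^d:y\in K(q)\},\qquad X_\gamma:=\{q\in X:f(q)\le\gamma\}.
\end{aligned}
$$

The sets $X$ and $X_\gamma$ are compact. We call $P:=(O\cap\operatorname{pr}^{-1}A)\setminus X$ the *pocket set*. The optimal value of (GBOCP) is

$$
\operatorname{val}(F):=\inf\{f(q):q\in X,\ y\in S(x)\},\qquad\inf\emptyset:=+\infty.
$$

**Lemma 3.1.** *Assume $(\mathcal H_1)$ and $(\mathcal H_2)$.*

*(i) The maps $K$ and $C$ are $d_H$-continuous on $\Omega\times\mathbb R^d$.*

*(ii) The set $\{(q,z):x\in\Omega,\ z\in\operatorname{int}C(q)\}$ is open, and hence so is $O$. There is a smooth map $c$ on $\Omega\times\mathbb R^d$ with $c(q)\in\operatorname{int}C(q)$.*

*(iii) If $\operatorname{val}(F)<+\infty$, then (GBOCP) has a global optimal solution.*

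*Proof.* The map $K$ is bounded and has closed graph, so it is upper semicontinuous. Strictly feasible points are dense in $K(q)$ and remain feasible for nearby $q$, so $K$ is also inner semicontinuous. This proves (i).

A point of $\operatorname{int}C(q)$ is interior to the convex hull of finitely many points of $K(q)$. After a small displacement these points are strictly feasible, which gives the openness in (ii). Each $\operatorname{int}C(q)$ is nonempty and convex, so a partition of unity gives $c$.

By (i), the set $\{q\in X:y\in S(x)\}$ is closed, hence compact. This proves (iii). □

**Definition 3.2.** A *sheet* is an oriented smooth $n$-dimensional submanifold $M$ of $O$, without boundary and possibly disconnected, with the following property. For some open set $\Omega_M$ with $A\subset\Omega_M\subset\Omega$, the projection is a proper map $M\to\Omega_M$ of degree one everywhere. The sheet is *framed* if its normal bundle in $\mathbb R^{n+d}$ is trivial.

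A smooth graph in $O$ over a neighborhood of $A$ is a framed sheet, but a general sheet may fold over the state space. With $\min\emptyset:=+\infty$, set

$$
\mathcal V:=\sup_F\operatorname{val}(F),\qquad
\mathcal V_{\rm fr}:=\sup_{M\text{ framed sheet}}\ \min_{M\cap X}f,\qquad
\mathcal V_{\rm or}:=\sup_{M\text{ sheet}}\ \min_{M\cap X}f.
$$

Since $f$ is bounded on $X$, universal solvability means $\mathcal V<+\infty$. Likewise, $\mathcal V_{\rm fr}<+\infty$ means that every framed sheet meets $X$, and $\mathcal V_{\rm or}<+\infty$ means that every sheet does.

**Proposition 3.3.** *Under $(\mathcal H_1)$ and $(\mathcal H_2)$ we have $\mathcal V\le\mathcal V_{\rm fr}\le\mathcal V_{\rm or}$.*

*Proof.* The second inequality is clear. For the first, fix $F$ and a real number $\gamma<\operatorname{val}(F)$. We construct a framed sheet that misses $X_\gamma$.

For each $q\in X_\gamma$ there is a strictly feasible $z$ with $\langle F(q),y-z\rangle>0$. Both properties persist near $q$. For $q\notin X_\gamma$, take any strictly feasible $z$, and a neighborhood of $q$ disjoint from $X_\gamma$ on which $z$ stays strictly feasible. A partition of unity gives a smooth map $\sigma$ such that

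$$
\sigma(q)\in\operatorname{int}C(q)\ \text{ on }\Omega\times\mathbb R^d,\qquad
\langle F(q),y-\sigma(q)\rangle>0\ \text{ on }X_\gamma.
$$

Let $\Omega'$ be an open neighborhood of $A$ with compact closure in $\Omega$. For small $b\in\mathbb R^d$, the map $\sigma+b$ has both properties on $\overline{\Omega'}\times D$. By Sard's theorem we may take $b$ to be a regular value of $q\mapsto y-\sigma(q)$. Then

$$
M:=\{q\in\Omega'\times D:y=\sigma(q)+b\}
$$

is a submanifold of $O\setminus X_\gamma$ with trivial normal bundle, and it is proper over $\Omega'$.

Orient $M$ as a preimage, so that $\operatorname{pr}|_M$ has the sign of $\det(I-\nabla_y\sigma)$ at its regular points. Its degree at $x$ is then the Brouwer degree of $y\mapsto y-\sigma(x,y)-b$ on $D$. This degree is one, because $|\sigma+b|<1$. □

The next result goes in the opposite direction. Reducing the absence of solutions to an extension problem for sphere-valued maps is a classical device; compare [10, Lemma 4.1].

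**Proposition 3.4.** *Assume $(\mathcal H_1)$–$(\mathcal H_3)$. Let $N\subset O\setminus X_\gamma$ be compact. Suppose that there is a continuous map $v:(A\times D)\setminus N\to\mathbb S^{d-1}$ with $v(x,y)=y$ whenever $|y|=1$. Then $\operatorname{val}(F)>\gamma$ for some polynomial operator $F$.*

*Proof.* Put $B:=(A\times D)\setminus O$ and $w(q):=y-c(q)$.

*Step 1: $v|_B$ and $w|_B$ are homotopic in $\mathbb R^d\setminus\{0\}$.* For $0<\varepsilon<1$ let

$$
C_\varepsilon(q):=(1-\varepsilon)C(q)+\varepsilon c(q),
$$

so that $c(q)\in C_\varepsilon(q)\subset\operatorname{int}C(q)$. For small $\varepsilon$, the maps $C_\varepsilon(x,\cdot)$, $x\in A$, are Lipschitz on $D$ with a constant $L'<1$. By Lemma 3.1(ii) and compactness, we also have $y\in C_\varepsilon(q)$ for all $q\in N$ when $\varepsilon$ is small. Fix such an $\varepsilon$, and set

$$
\delta(q):=\operatorname{dist}(y,C_\varepsilon(q)),\qquad Q:=\{q\in A\times D:\delta(q)>0\}.
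$$

Then $B\subset Q$, the map $v$ is defined on $Q$, and $w\ne0$ on $Q$.

For $q\in Q$, let $\nu(q)$ be the unit vector pointing to $y$ from its nearest point in $C_\varepsilon(q)$. This vector depends continuously on $q$. If $s\ge0$ and $y+s\nu\in D$, then

$$
\delta(x,y+s\nu)\ge\operatorname{dist}(y+s\nu,C_\varepsilon(q))-L's=\delta(q)+(1-L')s>0.
$$

The ray leaves $D$ at $s=-\langle y,\nu\rangle+(\langle y,\nu\rangle^2+1-|y|^2)^{1/2}$, which is continuous in $q$. Moving along these rays deforms $B$ within $Q$ into $A\times\mathbb S^{d-1}$. On the latter set, $y-s\,c(q)$, $0\le s\le1$, is a nonvanishing homotopy from $v$ to $w$. This proves the claim.

*Step 2: construction of $F$.* The map $v$ is defined on $B\cup X_\gamma$. By Step 1 and (T1), $w|_B$ extends to a continuous map $F:B\cup X_\gamma\to\mathbb R^d\setminus\{0\}$.

If $q\in X_\gamma\cap B$, then $\langle F(q),y-c(q)\rangle=|w(q)|^2>0$. If $q\in X_\gamma\setminus B$, then $y\in\operatorname{int}C(q)$ and $F(q)\neq0$. In both cases

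$$
\max_{z\in K(q)}\langle F(q),y-z\rangle=\max_{z\in C(q)}\langle F(q),y-z\rangle>0.
$$

This function is continuous on the compact set $X_\gamma$. It therefore stays positive when $F$ is replaced by a sufficiently close polynomial. For that polynomial no point of $X_\gamma$ solves the QVI, and Lemma 3.1(iii) gives $\operatorname{val}(F)>\gamma$. □

**Remark 3.5.** Assume $(\mathcal H_1)$–$(\mathcal H_3)$, and suppose that $P$ contains the graph $N$ of a continuous map $\xi:A\to\mathbb R^d$. Let $v(x,y)$ be the point where the ray from $\xi(x)$ through $y$ meets $\mathbb S^{d-1}$. Proposition 3.4, with $\gamma$ so large that $X_\gamma=X$, shows that universal solvability fails.

In particular, if $A$ is a single point, universal solvability is equivalent to $P=\emptyset$. When $G$ does not depend on $y$, this says that $K(x)$ is convex. A non-convex variational inequality can thus be universally solvable only through the leader's freedom of choice.

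## 4. FROM SHEETS TO OPERATORS

In this section $(\mathcal H_1)$ and $(\mathcal H_2)$ hold. Let $M_0$ be a framed sheet disjoint from $X_\gamma$. We first cut it down to a compact manifold.

Choose a smooth function $\psi:\mathbb R^n\to[0,1]$ that equals one on $A$ and has compact support in $\Omega_{M_0}$. Let $s_0\in(0,1)$ be a regular value of both $\psi$ and $\psi\circ\operatorname{pr}|_{M_0}$, and put $A':=\{\psi\ge s_0\}$. Then $M_0\cap\operatorname{pr}^{-1}A'$ is a compact neat submanifold of $A'\times\operatorname{int}D$.

Its components without boundary have degree zero, because they are closed manifolds mapped into $\mathbb R^n$. Delete them and call the rest $M$. Thus $M$ has degree one over $A'$, and *every component of $M$ has nonempty boundary*.

Take a closed tubular neighborhood $N\cong M\times D$ of $M$ in $A'\times\operatorname{int}D$, thin enough that $N\subset O\setminus X_\gamma$. Choose its trivialization compatibly with the orientation of $M$. Set

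$$
Y:=A'\times D,\qquad E:=\overline{Y\setminus N},\qquad Z:=A'\times\mathbb S^{d-1}.
$$

These are compact manifolds with corners, and they form a finite CW triple.

**Lemma 4.1.** *(i) There is a homotopy $h_s:Y\to\mathbb S^d$, $0\le s\le1$, such that*

$$
h_0(x,y)=[y],\qquad h_s(Z)=\{*\}\ \text{ for all }s,\qquad h_1(E)=\{*\}.
$$

*(ii) $H^k(E,Z;R)=0$ for every abelian group $R$ and every $k\ge n+d-1$.*

*Proof.* (i) Let $\tau:Y\to\mathbb S^d$ be the Pontryagin–Thom map. It sends a point of $N\cong M\times D$ to the class of its $D$-coordinate, and it sends $E$ to $*$. Each $\tau_x:=\tau(x,\cdot)$ is a based self-map of $\mathbb S^d$.

If $x\in\operatorname{int}A'$ is a regular value of $\operatorname{pr}|_M$, counting the preimages of $[0]$ gives $\deg\tau_x=1$. By continuity this holds for every $x\in A'$. Hence $x\mapsto\tau_x$ maps $A'$ into the space $\mathcal G$ of based self-maps of $\mathbb S^d$ of degree one.

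Under composition, $\mathcal G$ is a path-connected topological monoid. The self-map $(\alpha,\beta)\mapsto(\alpha\circ\beta,\beta)$ of $\mathcal G\times\mathcal G$ induces $(a,b)\mapsto(a+b,b)$ on homotopy groups. It is therefore a weak equivalence, and it induces a bijection on homotopy classes of maps from the finite complex $A'$.

Consequently there is a continuous family $\alpha_x\in\mathcal G$ such that $x\mapsto\alpha_x\circ\tau_x$ is homotopic in $\mathcal G$ to the constant family $\mathrm{id}$. This homotopy gives $h_s$, with $h_1(x,y)=\alpha_x(\tau(x,y))$.

(ii) Let $\iota$ generate $H^d(\mathbb S^d,*;\mathbb Z)$. By the Künneth formula, every class in $H^k(Y,Z;R)$ has the form $\operatorname{pr}^*a\smile h_0^*\iota$. By (i), it is the restriction of the class $\operatorname{pr}^*a\smile h_1^*\iota\in H^k(Y,E;R)$.

Thus $H^k(Y,E;R)\to H^k(Y,Z;R)$ is onto. The exact sequence of the triple gives an injection

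$$
H^k(E,Z;R)\hookrightarrow H^{k+1}(Y,E;R)\cong H^{k+1}(M\times D,M\times\partial D;R)\cong H^{k+1-d}(M;R).
$$

The last group vanishes when $k+1-d\ge n$, because $M$ has no closed component. □

**Theorem 4.2.** *Assume $(\mathcal H_1)$–$(\mathcal H_3)$ and (1). If a framed sheet misses $X_\gamma$, then $\operatorname{val}(F)>\gamma$ for some polynomial operator $F$.*

*Proof.* By Proposition 3.4, it is enough to find a continuous $v:E\to\mathbb S^{d-1}$ with $v(x,y)=y$ on $Z$.

*Case 1: $d\in\{1,2,4,8\}$.* Identify $D/\partial D$ with $\mathbb R^d\cup\{\infty\}$ by $[y]\mapsto y/\sqrt{1-|y|^2}$. Then

$$
(x,y)\mapsto\big(y,\sqrt{1-|y|^2}\big)\in\mathbb S^{2d-1}
$$

lifts $h_0$ through the Hopf bundle. By (T3), it extends to a lift of $h_s|_E$ that is stationary on $Z$. At $s=1$ this lift takes values in the fiber $\mathbb S^{d-1}\times\{0\}$ over $\infty$. Its first component is the required map.

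*Case 2: $n<d$ and $d\ge3$.* Let $\mathcal F$ be the space of pairs $(y,\lambda)$, where $y\in D$ and $\lambda$ is a path in $\mathbb S^d$ from $[y]$ to $*$. Embed $\mathbb S^{d-1}$ in $\mathcal F$ by means of constant paths.

Contracting $D$ radially identifies $\mathcal F$, up to homotopy, with the space of paths from $[0]$ to $*$. Under this identification $y\in\mathbb S^{d-1}$ becomes the meridian $s\mapsto[sy]$. The embedding is therefore the suspension map, and (T5) gives

$$
\pi_k(\mathcal F,\mathbb S^{d-1})=0\qquad\text{for }k\le2d-3.
$$

If $k\ge2d-2$, then $k\ge n+d-1$ and Lemma 4.1(ii) applies. Hence all the groups in (T4) vanish.

The map $(x,y)\mapsto\big(y,\ s\mapsto h_s(x,y)\big)$ sends $E$ into $\mathcal F$ and equals $y$ on $Z$. By (T4), it deforms relative to $Z$ into $\mathbb S^{d-1}$. The end of this deformation is $v$. □

In Case 2, the bound $\dim E=n+d$ alone would require $n\le d-3$. The two further dimensions come from Lemma 4.1(ii).

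**Lemma 4.3.** *If (2) holds, then (1) holds and every sheet is framed.*

*Proof.* The first claim is immediate. The normal bundle of a sheet $M$ is oriented, so it is trivial if $d=1$.

Let $d=2$. The manifold $M$ is a closed subset of $\Omega_M\times\mathbb R^2$, and its Thom class defines a class in $H^2(\Omega_M\times\mathbb R^2;\mathbb Z)$. This class restricts to the normal Euler class on $M$. It vanishes on the deformation retract $\Omega_M\times\{y_0\}$, $y_0\notin D$, which misses $M$. Hence the Euler class is zero and the normal bundle is trivial.

Finally, let $n\le3$ and $n<d$. Oriented manifolds of dimension at most three have stably trivial tangent bundles; see [15]. The normal bundle is then stably trivial and has rank $d>\dim M$, so it is trivial. □

## 5. NECESSARY AND SUFFICIENT SOLVABILITY CONDITIONS

To show that (1) and (2) cannot be enlarged, we use the leader

$$
\dot x=u,\qquad u\in[-1,1]^n,\qquad x(0)=0,\qquad[T_b,T_e]=[0,1],\qquad g\equiv-1,\tag{3}
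$$

whose reachable set is $A=[-1,1]^n$. For a compact set $\Sigma\subset A\times\mathbb S^{d-1}$, let $p:\Sigma\to\mathbb S^{d-1}$ be the second projection, and define the open set

$$
U_\Sigma:=\{(x,y):y\ne0,\ (x,y/|y|)\notin\Sigma\}.
$$

**Lemma 5.1.** *Let $d\ge2$ and suppose that $p$ is essential. Let $M\subset U_\Sigma$ be an oriented $n$-dimensional submanifold whose projection is proper and of degree one over an open neighborhood of $A$. Then there is a smooth scalar function $G=G(x,z)$ such that:*

*(a) $(\mathcal H_2)$ and $(\mathcal H_3)$ hold, each $K(x)$ is star-shaped, and $\nabla_zG\ne0$ wherever $G=0$;*

*(b) some sheet misses $X$, and it is framed if $M$ has trivial normal bundle;*

*(c) (GBOCP) with the leader (3) is universally solvable.*

*Proof.* By (T2), a small perturbation of the $x$-component of $M$ makes the fibers of $\operatorname{pr}|_M$ finite. It preserves the assumptions on $M$ and the isomorphism class of its normal bundle.

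Choose an open set $\Omega\supset A$ with compact closure in the given neighborhood, and put $\Gamma:=M\cap\operatorname{pr}^{-1}\overline\Omega$. After scaling $M$ in the variable $y$, we have $\rho_0<|y|<1/2$ on $\Gamma$ for some $\rho_0>0$. The compact set

$$
\Gamma':=\{(x,y/|y|):(x,y)\in\Gamma\}
$$

misses $\Sigma$ and has finite fibers.

Every point of $\overline\Omega$ therefore has a compact neighborhood $W$ and a finite set $T\subset\mathbb S^{d-1}$ such that $\operatorname{conv}T\supset\frac12D$ and $W\times T$ misses $\Gamma'$. Take finitely many such pairs $(W_i,T_i)$ with the $W_i$ covering $\overline\Omega$. Choose a smooth function $\rho:\mathbb R^n\times\mathbb S^{d-1}\to[\rho_0,1]$ with

$$
\rho=\rho_0\ \text{ on }\Gamma',\qquad\rho=1\ \text{ on }\Sigma\cup\bigcup_i(W_i\times T_i).
$$

Let $\chi$ be smooth and constant near $0$, with $\chi(s)$ of the sign of $s-1$ and $\chi'(1)>0$. Define $G(x,z):=\chi\big(|z|/\rho(x,z/|z|)\big)$, extended by $\chi(0)$ at $z=0$. Then

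$$
K(x)=\{s\theta:\theta\in\mathbb S^{d-1},\ 0\le s\le\rho(x,\theta)\}\subset D,
$$

and (a) holds.

For $x\in\Omega$ we have $C(x)\supset\frac12D$, so $M\cap\operatorname{pr}^{-1}\Omega$ is a sheet. It misses $X$ because $|y|>\rho_0=\rho(x,y/|y|)$ on it. This proves (b).

Suppose that some operator $F$ has $S(x)=\emptyset$ for all $x\in A$. Then $F$ has no zero on $X$. The set $X$ is contractible and contains $\Sigma$, so $F/|F|$ is null-homotopic on $\Sigma$.

At a point $(x,\theta)\in\Sigma$, the vector $F(x,\theta)$ is not a negative multiple of $\theta$. Otherwise $K(x)\subset D$ would give $\theta\in S(x)$. Hence the segment from $F(x,\theta)$ to $\theta$ avoids zero, and $p$ is homotopic to $F/|F|$ on $\Sigma$. This contradicts the assumption on $p$, and (c) follows from Lemma 3.1(iii). □

We can now prove the main result.

**Theorem 5.2.**

*(i) Under $(\mathcal H_1)$ and $(\mathcal H_2)$, (GBOCP) is universally solvable if every framed sheet meets $X$.*

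*(ii) Assume $(\mathcal H_1)$–$(\mathcal H_3)$, and let $n<d$ or $d\in\{1,2,4,8\}$. Then*

$$
\sup_F\operatorname{val}(F)=\sup_{M\text{ framed sheet}}\ \min_{M\cap X}f,
$$

*and the left side is unchanged if only polynomial operators are used. In particular, (GBOCP) is universally solvable if and only if every framed sheet meets $X$.*

*(iii) Assume $(\mathcal H_1)$–$(\mathcal H_3)$, and let $d\le2$ or $n\le\min\{3,d-1\}$. Then (ii) holds with all sheets in place of framed sheets.*

*(iv) For every pair $(n,d)$ outside the range of (ii), there is a universally solvable problem in which a framed sheet misses $X$. For every pair outside the range of (iii), there is one in which a sheet misses $X$. These problems satisfy $(\mathcal H_1)$–$(\mathcal H_3)$. Their followers have one smooth constraint independent of $y$, star-shaped feasible sets, and MFCQ at every feasible point.*

*Proof.* Part (i) follows from Proposition 3.3.

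If $\gamma<\mathcal V_{\rm fr}$, some framed sheet misses $X_\gamma$. Theorem 4.2 then gives a polynomial $F$ with $\operatorname{val}(F)>\gamma$. Together with Proposition 3.3 this proves (ii), and Lemma 4.3 gives (iii).

For (iv) we construct pairs $(\Sigma,M)$ as in Lemma 5.1. Such a pair in state dimension $n$ yields the pair $(\{0\}\times\Sigma,\ \mathbb R^k\times M)$ in dimension $n+k$, and triviality of the normal bundle is preserved.

Condition (1) fails exactly when $n\ge d$ and $d\notin\{1,2,4,8\}$. Condition (2) fails exactly when $n=d=3$, or when $n\ge4$ and $d\ge3$. The following two constructions therefore suffice.

*Step 1: $n=d\notin\{1,2,4,8\}$, with trivial normal bundle.* Fix $e\in\mathbb S^{d-1}$ and define

$$
\mu(a,b):=\tfrac13(a+b-e),\qquad a,b\in\mathbb S^{d-1}.
$$

On the wedge $\{a=e\}\cup\{b=e\}$ the map $\mu$ has no zero, and $\mu/|\mu|$ is the folding map.

In the top cell of $\mathbb S^{d-1}\times\mathbb S^{d-1}$, take a concentric sphere $\Sigma_0\cong\mathbb S^{2d-3}$. Choose it so close to the boundary of the cell that $\mu$ has no zero on it or between it and the boundary. Pushing $\Sigma_0$ to the boundary shows that $\mu/|\mu|$ on $\Sigma_0$ is homotopic to the Whitehead square.

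Let $\Sigma\subset A\times\mathbb S^{d-1}$ be the image of $\Sigma_0$ under

$$
(a,b)\mapsto(x,\theta):=\big(|\mu|\,b,\ \mu/|\mu|\big).
$$

This map is injective, since $b=x/|x|$ and $a=3|x|\theta+e-b$. Thus $\Sigma$ is a sphere and $p$ is homotopic to the Whitehead square. By (T7), $p$ is essential and its suspension is null-homotopic.

Put $A_1:=[-2,2]^n$ and

$$
E_0:=\big(A_1\times(\{0\}\cup\mathbb S^{d-1})\big)\cup\{(x,s\theta):(x,\theta)\in\Sigma,\ 0\le s\le1\}.
$$

Collapsing $A_1\times\{0\}$ and $A_1\times\mathbb S^{d-1}$ to two poles maps $E_0$ onto the suspension of $\Sigma$. On $E_0$, the map $(x,y)\mapsto[y]$ is this collapse followed by the suspension of $p$. Since $\mathbb S^d$ is simply connected, the suspension of $p$ can be contracted to $*$ while the second pole stays at $*$.

By (T1), the map $[y]$ on $A_1\times D$ is therefore homotopic, relative to $A_1\times\mathbb S^{d-1}$, to a map $\tau$ with $\tau(E_0)=\{*\}$. Smooth $\tau$ over a neighborhood of $[0]$ without changing it on $E_0$. Let $M$ be the preimage in $\operatorname{int}A_1\times\operatorname{int}D$ of a regular value near $[0]$.

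Then $M$ has trivial normal bundle and is proper over $\operatorname{int}A_1$. With the preimage orientation its degree is $\deg\tau(x,\cdot)=1$. It misses $E_0$, so it lies in $U_\Sigma$.

*Step 2: $n=4$ and $d\ge3$.* For $x\in\mathbb C^2=\mathbb R^4$ put

$$
\eta(x):=\frac{(2x_1\bar x_2,\ |x_1|^2-|x_2|^2)}{|x|}\in\mathbb R^3,\qquad\eta(0):=0.
$$

Then $|\eta(x)|=|x|$, and $\eta$ restricts to the Hopf map on $\mathbb S^3$. Write $\mathbb R^d=\mathbb R^3\times\mathbb R^{d-3}$ and set

$$
\begin{aligned}
\Sigma&:=\{(x,(\eta(x),s)):s\in\mathbb R^{d-3},\ |x|^2+|s|^2=1\},\\
M&:=\{(x,(-\theta,0)):\theta\in\mathbb S^2,\ \eta(x)=|x|\theta\}.
\end{aligned}
$$

The set $\Sigma$ is a $d$-sphere, and $p$ is the $(d-3)$-fold suspension of the Hopf map. It is essential by (T6).

For each $\theta$, the solutions of $\eta(x)=|x|\theta$ form a complex line, and $M$ is the blow-up of $\mathbb C^2$ at the origin. It is smooth, orientable and proper over $\mathbb R^4$. Its projection is a diffeomorphism over $x\ne0$, so it has degree one for a suitable orientation.

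A common point of $M$ and $\Sigma$ would have $s=0$, $|x|=1$ and $\eta(x)=\theta=-\theta$, which is impossible. Since $|y|=1$ on $M$, we conclude that $M\subset U_\Sigma$. □

For a scalar state the criterion reduces to connectedness, as in Browder's theorem [4].

**Corollary 5.3.** *Assume $(\mathcal H_1)$–$(\mathcal H_3)$, and let $n=1$ and $A=[a,b]$. Then (GBOCP) is universally solvable if and only if no connected component of $P$ projects onto $A$.*

*Proof.* The case $a=b$ is in Remark 3.5, so let $a<b$. Condition (2) holds for every $d$.

Suppose that a sheet $M$ misses $X$, and shrink $\Omega_M$ to an interval. Some component of $M$ has nonzero degree and hence projects onto $\Omega_M$. It contains an arc over $[a,b]$ joining the two end fibers, and this arc lies in $P$.

Conversely, $P$ is relatively open in $A\times\mathbb R^d$. A component that projects onto $A$ therefore contains a smooth embedded arc that joins the end fibers, meets them only at its ends, and is horizontal there. A short horizontal prolongation gives a sheet that misses $X$. □

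In the following example every reachable follower set is non-convex, and universal solvability begins at an exact horizon.

**Example 5.4.** Let $n=d=2$, identify $\mathbb R^2$ with $\mathbb C$, and take

$$
\begin{gathered}
\dot x=u,\qquad|u|\le1,\qquad T_b=0,\qquad x_b=\tfrac35,\\
g(t,x)=\big(|x|^2-\tfrac9{25}\big)\big(|x|^2-\tfrac{16}{25}\big),\qquad G(x,y,z)=|z^2-x|^2-1.
\end{gathered}
$$

The state is confined to an annulus, and $K(x)$ is bounded by a Cassini oval. Hypotheses $(\mathcal H_1)$–$(\mathcal H_3)$ hold with $\Omega=\{\frac12<|x|<1\}$. We claim that

$$
\text{(GBOCP) is universally solvable}\iff T_e\ge3\pi/5.
$$

For real $x=\rho\in(\frac12,1)$ we have

$$
|z^2-\rho|^2=(|z|^2-\rho)^2+4\rho(\operatorname{Im}z)^2.
$$

Hence $K(\rho)$ contains the four points with $|z|^2=\rho$ and $\operatorname{Im}z=\pm1/(2\sqrt\rho)$. The points $\pm is$ with $\sqrt{1-\rho}<s<1/(2\sqrt\rho)$ therefore lie in $\operatorname{int}C(\rho)\setminus K(\rho)$. Let $s(\rho)$ be the midpoint of this nonempty interval. Since $K(e^{2i\alpha}\rho)=e^{i\alpha}K(\rho)$, both values of

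$$
\xi(x):=i\,s(|x|)\sqrt{x/|x|}
$$

lie in $\operatorname{int}C(x)\setminus K(x)$.

Let $T_e<3\pi/5$. The angular speed of a trajectory is at most $5/3$, so $A$ misses the negative real axis. Then $\xi$ has a continuous branch on $A$, and any operator equal to $y-\xi(x)$ for $x\in A$ makes (GBOCP) infeasible.

Let $T_e\ge3\pi/5$. Then $A$ contains the circle $|x|=3/5$. We show that every sheet $M$ meets $X$ over this circle. Otherwise, by properness, $y\notin K(x)$ at all points of $M$ over an open annulus $W$ around the circle.

Every real point of $C(\rho)$ satisfies $z^2\le1+\rho$ and so belongs to $K(\rho)$. Thus $y^2/x\notin[0,\infty)$ on $M\cap\operatorname{pr}^{-1}W$. The principal square root defines there a smooth function

$$
\zeta:=\frac{y}{\sqrt{-y^2/x}},\qquad x=-\zeta^2.
$$

The projection onto $W$ thus factors through a connected double cover of $W$, so its degree is even. This contradicts the definition of a sheet, and Theorem 5.2(i) proves the claim.

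For $f(x,y)=\operatorname{Re}x$ and $T_e\ge3\pi/5$, the same argument gives $\mathcal V_{\rm or}\le3/5$. If $\gamma<3/5$, the compact set $\{x\in A:\operatorname{Re}x\le\gamma\}$ misses the positive real axis. Take a branch of $\xi$ off that axis. Multiply it by a smooth cutoff with values in $[0,1]$ that equals one on this compact set and vanishes near the axis. Since $0\in\operatorname{int}C(x)$, the graph of the product is a sheet, and it misses $X_\gamma$. Theorem 5.2(iii) now gives $\sup_F\operatorname{val}(F)=3/5$.

## 6. CONCLUSION

A leader's freedom to choose the final state can replace convexity in the existence theory for (GBOCP). Under $(\mathcal H_1)$ and $(\mathcal H_2)$, an optimal process exists for every operator as soon as every framed sheet meets the follower's constraints over the reachable set. With $(\mathcal H_3)$ added, this condition characterizes universal solvability, and the max–min formula holds for all data, in exactly the dimensions (1). The framing can be omitted in exactly the dimensions (2).

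The contraction hypothesis enters only through Proposition 3.4, and we make no claim of necessity without it. Outside (1), the Whitehead square shows that a characterization needs more information than the degree and the normal bundle of a sheet.
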